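# Limits to the existence and the oracle properties of group differential-geometric least angle regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Group differential-geometric least angle regression follows a curve, defined through score statistics, that is meant to join the intercept-only fit to the maximum likelihood estimate. We determine when it does so with probability tending to one, the number of predictors being fixed. For a regular exponential family with a smooth link, this happens for every finitely supported design if and only if the link is variance-stabilizing and the expected loglikelihood is concave. The same condition is necessary and sufficient for the adaptive version to have oracle properties on all such designs. For every link that is not variance-stabilizing, we construct uncorrelated predictors and an arbitrarily weak signal for which both curves remain near their starting point and miss a true group. Failure also occurs for centred Gaussian predictors with suitable covariance matrices. In logistic regression it occurs at every signal strength. In Poisson log-linear regression the nonadaptive curve succeeds for all such designs if and only if the variance of the linear predictor is at most the ratio of the smallest to the largest permitted group size, whereas the adaptive curve can fail at every signal strength.

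*Some key words*: Continuation method; Generalized linear model; Least angle regression; Oracle property; Score statistic; Variance-stabilizing link.

## 1. INTRODUCTION

A path estimator can be consistent only if its path approaches the true parameter. For the linear model this causes no difficulty when the design has full rank, since the least angle regression path of Efron et al. (2004) and its grouped version (Yuan & Lin, 2006) end at the least squares fit. Gregory & Nordman (2026) study the population version of the former path. Wu (2011) and Xiao et al. (2015) extend the construction to convex losses by equating the sizes of gradient components.

Augugliaro et al. (2013) equate score statistics instead, with the Fisher information evaluated at the current fit, and Pazira et al. (2018) treat general links and unknown dispersion. Augugliaro et al. (2016) introduce the grouped and adaptive versions studied here. They appeal to Sard's theorem for the existence of the curve, identify its last point with the maximum likelihood estimate, and state oracle properties for the adaptive version. The closest negative results known to us are their Theorem 2 and that of Yuan & Lin (2007). These show that correlation can bring in a false predictor first, which is the defect that adaptive weights (Zou, 2006) are designed to remove.

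In this paper we exhibit a different obstruction, which adaptive weights do not remove and can even create: the curve may never approach the true parameter. Theorems 1 and 2 identify exactly the families and links for which existence and the oracle properties hold on all finitely supported designs. The logit, probit and Poisson log links are not among them. Theorems 3 and 4 treat centred Gaussian predictors. For logistic regression no positive signal strength is safe, while for Poisson regression there is a sharp threshold, which the adaptive weights lower to zero.

## 2. GROUP DIFFERENTIAL-GEOMETRIC LEAST ANGLE REGRESSION

### 2.1. Notation

The response has density $\exp\{y\theta-\Psi(\theta)\}$ with respect to a fixed measure. The family is regular, that is, its natural parameter space is open. Let $\mathcal M$ be its interval of means and $V$ its variance function. The inverse link $\mu$ is a smooth diffeomorphism from an open interval $J$ onto $\mathcal M$. Writing $\theta(\eta)$ for the canonical parameter at $\eta\in J$, put

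$$w(\eta)=\mu'(\eta)\theta'(\eta)=\mu'(\eta)^2/V\{\mu(\eta)\}.$$

The link is variance-stabilizing when $w$ is constant.

We observe $N$ independent copies of $(Y,X)$, where $X$ consists of $X_0=1$ and predictors in groups $g_1,\dots,g_K$. The design is the law of $X$. It does not depend on $N$, and $E(XX^{\mathrm T})$ is nonsingular. The model is correct, with linear predictor $\eta^*=X^{\mathrm T}\beta^*$, and group $m$ is called true if $\beta^*_{g_m}\ne0$. With $\eta=X^{\mathrm T}\beta$ and $\mathbb P_N$ the sample average, let

$$U(\beta)=\mathbb P_N[X\{Y-\mu(\eta)\}\theta'(\eta)],\qquad I(\beta)=\mathbb P_N\{w(\eta)XX^{\mathrm T}\},\qquad \zeta_m(\beta)=L_m(\beta)^{-1}U_{g_m}(\beta),$$

where $L_m$ is the lower triangular Cholesky factor of $I_{g_mg_m}$. Thus $N\|\zeta_m\|^2$ is the score statistic of group $m$.

### 2.2. The solution curve

The plain method has weights $c_m=|g_m|^{-1/2}$. The adaptive method multiplies these by $\tilde\beta_{g_m}^{\mathrm T}I_{g_mg_m}(\tilde\beta)\tilde\beta_{g_m}/(2|g_m|)$, where $\tilde\beta$ is any $N^{1/2}$-consistent estimator.

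A *solution curve* starts at the intercept-only fit, at the level $\gamma^{(1)}=\max_m c_m\|\zeta_m\|$. It moves continuously as $\gamma$ decreases, subject to

$$U_0=0,\qquad c_m\zeta_m=\gamma v_m\quad(m\in A),\qquad \beta_{g_m}=0,\quad c_m\|\zeta_m\|\le\gamma\quad(m\notin A).\tag{1}$$

Group $m$ joins the active set $A$ when $c_m\|\zeta_m\|$ first equals $\gamma$, and its direction $v_m$ is the value of $\zeta_m/\|\zeta_m\|$ at that moment. For $\gamma>\gamma^{(1)}$ the estimate is the intercept-only fit. This is the curve of Algorithm 1 in Augugliaro et al. (2016), whose tuning parameter is our $N\gamma$.

We call the curve *complete* if it extends to $\gamma=0$. The adaptive method has the *oracle properties* if the following holds whenever $\gamma_N\to\infty$ and $\gamma_N=o(N^{1/2})$. With probability tending to one, the curve is defined at $\gamma_N/N$ and its nonzero groups there are the true ones; moreover, their coefficients have the limiting normal law of the maximum likelihood estimator in the true submodel.

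### 2.3. A dataset with no complete curve

Sard's theorem can show that the solutions of the equations in (1) form a smooth one-dimensional set. It does not prevent that set from turning back in $\gamma$, closing up or going to infinity.

Take a Poisson log-linear model with one predictor and $N=20$, and let

$$x=(-1,-1,2,0,\dots,0),\qquad y=(4,4,0,1,1,0,\dots,0).$$

Let $m_k(b)$ be the $k$th moment of $x$ under weights proportional to $e^{bx_i}$. After eliminating the intercept, $|\zeta_1|$ at slope $b$ is proportional to $|m_1(b)+4/5|/m_2(b)^{1/2}$. Since $m_1(0)=0$ and $m_1'(0)=m_2(0)=m_2'(0)=3/10$, its logarithmic derivative at zero is $-1/8$. The curve therefore cannot reach negative slopes, although the maximum likelihood slope is negative. The same is true after a small perturbation of $x$, so failure has positive probability for a Gaussian predictor.

This resembles the nonmonotonicity of Wald statistics found by Hauck & Donner (1977). The next section shows that for solution curves the problem persists in large samples.

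## 3. ASYMPTOTIC RESULTS

### 3.1. General families and links

Two repairs suggest themselves. One is to let $\gamma$ increase as well as decrease, as in arclength continuation (Allgower & Georg, 2003). The other is to keep $\gamma$ decreasing, but to let a group leave $A$ when its coefficients vanish and re-enter later with a new direction, as in the lasso modification of Efron et al. (2004). Our first result covers each of them.

**THEOREM 1.** *Suppose that $w'(\eta_0)\neq0$, and let $d\ge1$ and $\varepsilon>0$. There is a finitely supported design, with four true groups of size $d$, such that:*

*(i) the predictors are centred and uncorrelated, with unit variances, and $|\eta^*-\eta_0|\le\varepsilon$;*

*(ii) with probability tending to one, no plain or adaptive solution curve is complete, the fourth group never becomes active, and the norm of the estimated slopes never exceeds $\varepsilon$ times that of the true slopes.*

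*Conclusion (ii) remains valid under either one of the two repairs.*

The first group to enter must keep the largest weighted statistic for as long as it is active. We arrange that the region where it does so has a small bounded component containing the starting point.

Theorem 1 is the main step towards the following classification.

**THEOREM 2.** *For a regular family and a smooth link, the following are equivalent:*

*(i) for every finitely supported design, every grouping and every $\beta^*$, the plain method has a complete curve with probability tending to one;*

*(ii) for every such design, grouping and $\beta^*$, the adaptive method has the oracle properties;*

*(iii) the link is variance-stabilizing and*

$$2V(\mu)+(m-\mu)V'(\mu)>0\qquad(m,\mu\in\mathcal M).\tag{2}$$

For a variance-stabilizing link, (2) says that the expected loglikelihood of an observation is concave in $\eta$, whatever its true mean $m$. If $V(\mu)=v_0+v_1\mu+v_2\mu^2$, the left-hand side is $2v_0+v_1(m+\mu)+2v_2m\mu$. Hence, for normal, binomial, Poisson and gamma responses, the links satisfying (i) and (ii) are exactly the identity, the arcsine square root, the square root and the logarithm, respectively, up to affine changes. For the hyperbolic secant family, with $V(\mu)=1+\mu^2$, no link satisfies them.

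The designs of Theorem 1 meet the classical conditions for maximum likelihood asymptotics. We have not seen the supplement containing the regularity conditions for Theorem 3 of Augugliaro et al. (2016). Any conditions under which that theorem holds for the traced curve must exclude these designs.

### 3.2. Gaussian predictors

The designs of Theorem 1 have points of high leverage, so one may hope that Gaussian predictors behave better. Let the predictors be $N(0,\Sigma)$ with $\Sigma$ nonsingular, and measure the signal by $\sigma^2=\operatorname{var}(\eta^*)$.

**THEOREM 3.** *Consider logistic regression. Let $0<p<1$, $\sigma>0$, $0<\varepsilon<1$ and $d\ge1$. There are a centred Gaussian design with four groups of size $d$ and a parameter with $\operatorname{pr}(Y=1)=p$ and $\operatorname{var}(\eta^*)=\sigma^2$ for which the following holds with probability tending to one. At every point of any plain or adaptive solution curve, the fitted linear predictor has variance less than $\varepsilon\sigma^2$ under the design.*

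The proof uses a ratio of Gaussian averages of $w''$ and $w$ that varies with the variance of the fit. For Poisson regression with the log link that ratio is constant, and the answer changes.

**THEOREM 4.** *Consider Poisson log-linear regression with centred Gaussian predictors. Let $1\le d\le d'$ and $\operatorname{var}(\eta^*)=\sigma^2>0$.*

*(i) If $\sigma^2\le d/d'$, then for any number of groups with sizes between $d$ and $d'$, and any $\Sigma$, the plain curve is unique and complete with probability tending to one.*

*(ii) If $\sigma^2>d/d'$, there are $\Sigma$ and $\beta^*$, with four groups of size $d$ and one of size $d'$, such that with probability tending to one every plain curve avoids a fixed neighbourhood of $\beta^*$.*

*(iii) For every $\sigma>0$, there are $\Sigma$ and $\beta^*$, with four groups of size $d$, such that with probability tending to one every adaptive curve avoids a fixed neighbourhood of $\beta^*$.*

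With groups of equal size, and in particular for the ungrouped method, the threshold is $\sigma=1$. For $\sigma\le1$, parts (i) and (iii) give a model in which the plain curve reaches the maximum likelihood estimate while no choice of tuning parameter makes the adaptive estimator consistent. All proofs are in the Supplementary Material below.

## 4. DISCUSSION

The negative results are worst-case statements. Theorem 1 uses high leverage without correlation, whereas Theorems 3 and 4 use Gaussian predictors that are nearly collinear. They do not say how often failure occurs in applications. They concern the curve traced from the intercept-only fit, and do not exclude other roots of the estimating equations near $\beta^*$.

For canonical links, the cause of failure is the updating of the information matrix along the curve. The sufficiency proof for Theorem 2 uses only concavity and the constancy of $L_m$. If $L_m$ is held at its intercept-only value, which gives a path of the kind studied by Xiao et al. (2015), then completeness and the oracle properties hold for every canonical link and finitely supported design.

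## SUPPLEMENTARY MATERIAL

In the constructions, each group consists of a *leading* predictor followed by *padding* predictors. The padding predictors have zero true coefficients and are independent of one another and of the leading predictors. They are random signs in §S1 and standard normal in §§S3–S4. We write $\iota=(1,0,\dots,0)^{\mathrm T}$ and $\mathrm{Id}$ for an identity matrix.

### S1. Proof of Theorem 1

For a finitely supported positive measure $\nu$ on $\mathbb R^3$, write $C=\int xx^{\mathrm T}d\nu$ and $T_{jkl}=\int x_jx_kx_l\,d\nu$.

**LEMMA 1.** *Every symmetric array $T$ arises from such a measure with $\int x\,d\nu=0$, $\|C\|\le1/20$ and*

$$\int(x_2^2+x_3^2-2x_1^2)(x_2b_2+x_3b_3)^2\,d\nu=0\qquad(b_2,b_3\in\mathbb R).\tag{3}$$

*Proof.* By polarization, $T$ is a finite sum of cubes $x\otimes x\otimes x$. For each of them, place masses $4/(3L^3)$ at $Lx$ and $8/(3L^3)$ at $-Lx/2$. This gives first moment zero, third moment $T$ and second moment $O(L^{-1})$. Fix $L$ large.

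Masses $1/(2L'^4)$ at each of $\pm L'y$ change no odd moment and add $O(L'^{-2})$ to $C$. They add $(y_2^2+y_3^2-2y_1^2)(y_2b_2+y_3b_3)^2$ to the form in (3). This can be any real multiple of the square of any linear form in $(b_2,b_3)$, so two such pairs, with $L'$ large, cancel that form. ∎

*Step 1: a limiting problem.* Let $w_0=w(\eta_0)$ and define

$$\psi(t)=\{\mu(\eta_0)-\mu(\eta_0+t)\}\theta'(\eta_0+t)/w_0=-t-\alpha_1t^2/2+O(t^3),$$

$$W(t)=w(\eta_0+t)/w_0=1+\alpha t+\alpha_2t^2/2+O(t^3).$$

By assumption $\alpha\ne0$. For $0<\delta\le1$, put $(\rho_1,\rho_2,\rho_3)=(1/2,\,1/2+\delta,\,1/2-\delta)$ and

$$T_{123}=0,\qquad \alpha T_{jjk}=-2\{1(k=j)+\rho_j1(k=1)\}.$$

This array is affine in $\delta$. By Lemma 1 it arises from a measure $\nu=\nu_0+\delta\nu_1$ that has first moment zero, satisfies (3) and has $\|C\|\le1/10$.

For $a$ near $(1,1,1)^{\mathrm T}$ and $b$ near $0$, define

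$$R_j(b;a)=\frac{a_j-\{(\mathrm{Id}-C)b\}_j+\int x_j\psi(x^{\mathrm T}b)\,d\nu}{\{1-C_{jj}+\int x_j^2W(x^{\mathrm T}b)\,d\nu\}^{1/2}}\qquad(j=1,2,3).$$

Let $f_j(b)$ be its logarithm at $a=(1,1,1)^{\mathrm T}$, and put $Q_j=\int x_j^2(x^{\mathrm T}b)^2d\nu$. Up to $O(\|b\|^3)$, the numerator is $1-b_j-\alpha_1\sum_{k,l}T_{jkl}b_kb_l/2$ and the squared denominator is $1+\alpha\sum_kT_{jjk}b_k+\alpha_2Q_j/2$. Hence $f_j(b)=\rho_jb_1+O(\|b\|^2)$. On the plane $b_1=0$, up to $O(\|b\|^3)$,

$$f_1=\frac{\alpha_1}{\alpha}(\rho_2b_2^2+\rho_3b_3^2)-\frac{\alpha_2}4Q_1,\qquad f_j=\Big(\frac12+\frac{\alpha_1}{\alpha}\Big)b_j^2-\frac{\alpha_2}4Q_j\quad(j=2,3).$$

By (3), on this plane,

$$f_2+f_3-2f_1=\frac12(b_2^2+b_3^2)-\frac{2\delta\alpha_1}{\alpha}(b_2^2-b_3^2)+O(\|b\|^3)\ge\frac14(b_2^2+b_3^2)$$

for small $\delta$ and $b$. All remainders are uniform in $\delta$.

Let $G=\max(f_2,f_3)-f_1$, so that $2G=f_2+f_3-2f_1+|f_2-f_3|$. The function $f_2+f_3-2f_1$ has zero gradient at the origin. Therefore, for any $\vartheta\in(0,1)$,

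$$2G\ge(b_2^2+b_3^2)/4-O(|b_1|\,\|b\|)+\vartheta\{2\delta|b_1|-O(\|b\|^2)\}.$$

Taking $\vartheta$ small shows that $G>0$ in a punctured neighbourhood of zero. On the first axis, $G=\delta|b_1|+O(b_1^2)$ and $f_1=b_1/2+O(b_1^2)$. Thus there is a constant $K_0$, independent of small $\delta$, such that on a sufficiently small ball $\|b\|\le r$,

$$G>0\ \ (b\ne0),\qquad |f_1|\le K_0G\ \ (b_1=0),\qquad |f_1|\ge G/(6\delta)\ \ (b_2=b_3=0).\tag{4}$$

Fix $\delta$ with $1/(8\delta)>4K_0+1$. We shall choose $r$, then $\tau>0$, then $h>0$ sufficiently small. Put $a=(e^\tau,1,1)^{\mathrm T}$.

*Step 2: the design.* For each atom $x$ of $\nu$, let $Z=x/h$ with probability $h^2\nu(\{x\})$; call these outcomes rare. Otherwise let

$$Z=\{1-h^2\nu(\mathbb R^3)\}^{-1/2}(\mathrm{Id}-C)^{1/2}R,$$

where $R$ is a vector of independent random signs. Then $Z$ has mean zero and identity covariance matrix.

Let $\xi=0$ on the rare outcomes and $\xi=a^{\mathrm T}(\mathrm{Id}-C)^{-1}Z$ otherwise. Then $E(\xi)=0$ and $E(Z\xi)=a$. Define $a_4\geq0$ by

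$$a_4^2=\operatorname{var}(\xi-a^{\mathrm T}Z)=a^{\mathrm T}\{(\mathrm{Id}-C)^{-1}-\mathrm{Id}\}a\le\|a\|^2/9<1/2.$$

We have $a_4>0$, also at $\tau=0$. Otherwise $a^{\mathrm T}x$ would vanish on the support of $\nu$, contradicting $\int x_1^2a^{\mathrm T}x\,d\nu=-3a_1/\alpha$.

The leading predictors are $Z_1,Z_2,Z_3$ and $(\xi-a^{\mathrm T}Z)/a_4$, and $\eta^*=\eta_0+h\xi$. Their true slopes are $ha_1,\dots,ha_4$. Since $\xi$ is bounded uniformly in $h$, part (i) follows.

Consider parameters that vanish on group 4 and have leading slopes $hb$ and padding slopes $hb'=h(b_1',b_2',b_3')$ on groups 1–3. Restrict them to the box on which $\|b\|$, $\|b'\|$ and $|\beta_0-\eta_0|$ are at most $r$. Below, $o(1)$ is uniform on this box and refers to $N\to\infty$, in probability, followed by $h\to0$.

The intercept score is $\{\mu(\eta_0)-\mu(\beta_0)\}\theta'(\beta_0)+o(1)$, so $U_0=0$ forces $\beta_0=\eta_0+o(1)$. On a rare outcome, $\eta=\beta_0+x^{\mathrm T}b+O(h)$. On the other outcomes, the predictors are bounded and have conditional mean zero, and we expand the score to first order in $h$. Adding the two contributions shows that $U_{g_j}/(hw_0)$ tends to the numerator of $R_j$ followed by $-b_j'$. Likewise, $I_{g_jg_j}/w_0$ tends to the diagonal matrix whose entries are the squared denominator of $R_j$ followed by ones. Consequently,

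$$h^{-1}w_0^{-1/2}\zeta_j=\{R_j(b;a),\,-b_j'\}+o(1)\qquad(j=1,2,3).\tag{5}$$

The corresponding limit for group 4 is continuous in $(a,b)$ and equals $a_4\iota$ at $b=0$. The limiting adaptive weights are proportional to $a_1^2,\dots,a_4^2$.

*Step 3: the curve stays in the box.* For small $r$ and $\tau$, the $R_j$ are close to one, so group 4 cannot enter within the box. By (5), every other entering group has direction $\iota+o(1)$, and then (1) and (5) give $b'=o(1)$. The curve can therefore leave the box only through $\|b\|=r$.

We have $\log R_1(b;a)=f_1(b)+\tau+O(\tau\|b\|)$. Hence, apart from a common constant and errors of at most $\tau/8$, the three quantities $\log(c_j\|\zeta_j\|)$ along the curve are

$$f_1+\tau',\qquad f_2,\qquad f_3,$$

where $\tau'=\tau$ for the plain method and $\tau'=3\tau$ for the adaptive method. So group 1 enters first, and while it is active,

$$G(b)\le4\tau,\qquad|\log(\gamma/\gamma^{(1)})-f_1(b)|\le\tau/4.\tag{6}$$

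Choose $4\tau<\min_{\|b\|=r}G(b)$. The curve then cannot leave the box while group 1 is active. In the box, $\gamma$ is bounded away from zero and the slopes have norm at most $2hr$, while the true slopes have norm at least $h$. This proves (ii). Monotonicity of $\gamma$ was not used, so the first repair is covered.

For the second repair, consider the first time that another group enters. Group 1 is then active, $b_2=b_3=0$ and $G\ge3\tau/4$, so (4) gives $|f_1|\ge\tau/(8\delta)$. Since $\gamma$ has not increased, (6) gives

$$\log(\gamma/\gamma^{(1)})<-4K_0\tau-3\tau/4.$$

If $b_1$ later vanished, then at the first such time (4) and (6) would give $\log(\gamma/\gamma^{(1)})\ge-4K_0\tau-\tau/4$. This is impossible, so group 1 remains active. ∎

### S2. Proof of Theorem 2

When $w$ is constant, differentiation gives

$$\frac{\partial}{\partial\eta}[\{m-\mu(\eta)\}\theta'(\eta)]=-w\,\frac{2V(\mu)+(m-\mu)V'(\mu)}{2V(\mu)}.\tag{7}$$

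*Sufficiency of (iii).* This part follows the differential equation argument of Wu (2011) and the oracle argument of Zou (2006).

With probability tending to one, the sample proportions and response means at the finitely many support points lie in small compact neighbourhoods of their true values. By (7), the average loglikelihood $\ell$ then has a negative definite Hessian $H$.

For $m$ in a compact subset of $\mathcal M$, the function $m\theta-\Psi(\theta)$ is bounded above and tends uniformly to $-\infty$ at the ends of the natural parameter space. This follows from regularity at a finite end and from concavity at an infinite one. Hence the parameters at which $\ell$ is at least its intercept-only value lie in a fixed compact convex set. On that set $\ell$ is uniformly strongly concave.

The matrices $L_m$ do not depend on $\beta$. On each segment, therefore, (1) reads $U_A=\gamma s$ for a constant vector $s$, where $A$ now includes the intercept. Thus

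$$d\beta_A/d\gamma=H_{AA}^{-1}s,\qquad d\ell/d\gamma=\gamma s^{\mathrm T}H_{AA}^{-1}s\le0.$$

As $\gamma$ decreases, the curve stays in the compact set and continues uniquely to $\gamma=0$. This proves (i).

For a group that is not true, the adaptive weight is $O_p(N^{-1})$ and $\zeta_m$ is bounded on the compact set. With probability tending to one, no such group enters at a level $\gamma\ge\gamma_N/N$. At that level, the scores of all true groups are $O_p(\gamma_N/N)=o_p(N^{-1/2})$. By strong concavity, the estimate is within $o_p(N^{-1/2})$ of the maximum likelihood estimate in the true submodel. This proves (ii).

*Necessity of (iii).* If $w$ is not constant, Theorem 1 contradicts both (i) and (ii). Suppose that $w$ is constant and that (2) fails. The left-hand side of (2) is affine in $m$ and positive at $m=\mu$, and $\mathcal M$ is open, so it is strictly negative somewhere. By (7), we can choose $\eta_0$ and $t_1\ne0$ with $\psi'(t_1)>0$, where $\psi$ is as in §S1.

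Take two groups of size one. Let $(X_1,X_2)=(t_1/h,t_1/h)$ with probability $h^2$, and let it equal $(s,0)$ or $(-s,0)$ with equal probabilities otherwise. Here $0<s^2<t_1^2\psi'(t_1)$. Put $\eta^*=\eta_0+hB(X_1-X_2)$.

At slopes $(hb,0)$ with $-r\le b\le1$, the calculation in Step 2 of §S1 gives $\beta_0=\eta_0+o(1)$ and

$$U_1/(hw)=F(b)+o(1),\qquad U_2/(hw)=t_1\psi(t_1b)+o(1),$$

where $F(b)=s^2(B-b)+t_1\psi(t_1b)$. The information is constant, and the limiting ratio of the two weights does not depend on $B$. For large $B$, therefore, $F>0$ and the second predictor cannot enter on this interval.

Now $F'(0)<0<F'(1)$, so $F(-r)>F(0)$ and $F(1)>F(1-r)$ for small $r$. For small $h$, with probability tending to one, a curve with decreasing $\gamma$ can reach neither $b=-r$ nor $b=1$. It is incomplete and misses the true predictor $X_2$. ∎

### S3. Proof of Theorem 3

Here and in §S4 we identify centred jointly Gaussian variables with vectors, using covariance as the inner product. The vectors $e_0,e_1,\dots$ are orthonormal, and the leading predictors are unit vectors $x_j$. The fitted and true linear predictors, without their intercepts, are $b$ and $b^*$.

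We eliminate the intercept through $U_0=0$. By the uniform law of large numbers, the resulting statistics and their first derivatives converge to their population versions uniformly on compact sets.

*Step 1: population statistics.* For $S\ge0$, let $\eta\sim N\{\beta_0(S),S\}$, where $\beta_0(S)$ is defined by $E\{\mu(\eta)\}=p$. Put

$$m(S)=E\{w(\eta)\},\qquad n(S)=E\{w''(\eta)\},\qquad\kappa(S)=n(S)/m(S)^3.$$

With $S=\|b\|^2$, Gaussian integration by parts gives the score and information of $x_j$ as

$$U_j=a_j-u_j,\qquad I_j=m(S)\{1+\kappa(S)u_j^2\},\tag{8}$$

where $a_j=m(\sigma^2)\langle x_j,b^*\rangle$ and $u_j=m(S)\langle x_j,b\rangle$.

We claim that $\kappa$ is constant on no interval. It is analytic for $S>0$, so it suffices to show that it is not constant on $[0,\infty)$. At $S=0$, the derivative of $E\{f(\eta)\}$ is $(f''-w'f'/w)/2$. The identities $w'^2=w^2(1-4w)$ and $w''=w(1-6w)$ then give

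$$m'(0)=-w^2,\qquad n'(0)=w^2(36w-7),\qquad\kappa'(0)=18-4/w,$$

with $w=p(1-p)$. This settles the claim unless $w=2/9$, in which case $\kappa(0)=-27/4$.

As $S\to\infty$, we have $S^{-1/2}\beta_0(S)\to t=\Phi^{-1}(p)$. Since $\int w(\eta)\,d\eta=1$, also $S^{1/2}m\to\phi(t)$ and $S^{3/2}n\to\phi''(t)$. Hence

$$\kappa(S)\to2\pi(t^2-1)e^{t^2}\ge-2\pi>-27/4,$$

which settles the remaining case.

Let $M=\sigma m(\sigma^2)$. Choose $0<S_0<S_1<\min(\varepsilon\sigma^2,M^2)$ with $\kappa(S_0)\ne\kappa(S_1)$, and let $\kappa_*$ be the average of these two values.

*Step 2: the design.* For small $h>0$ and $\omega\ge0$, let $\lambda=1-\kappa_*M^2h^2/2$ and

$$x_1=3he_0+(1-9h^2)^{1/2}e_1,\qquad x_4=he_0-(1-h^2)^{1/2}e_1,$$

$$x_2,\,x_3=\lambda(x_1+x_4)/2\pm re_2+\omega e_3,$$

where $r$ makes the last two vectors have unit length. The four vectors are linearly independent when $\omega>0$.

First take $\omega=0$. Then $\sigma e_0=B_1x_1+B_4x_4$ with $B_j=\sigma\{1+O(h^2)\}/(4h)$. For any constant $t$, the slopes

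$$\beta_2^*=\beta_3^*=\sigma(1+th^2)/(8h),\qquad\beta_j^*=B_j-\lambda\beta_2^*\quad(j=1,4)$$

give $b^*=\sigma e_0$ and $(a_1,a_2,a_3,a_4)=hM(3,2\lambda,2\lambda,1)$.

Rescale $\gamma$ so that active groups satisfy $\|\zeta_j\|=k_j\gamma$ in the limit. For the plain method, $k_j=1$. For the adaptive method,

$$k_j=\{\sigma/(8h\beta_j^*)\}^2\{1+\kappa(\sigma^2)a_j^2\}^{-1}=1+O(h^2).$$

In the adaptive case, $\lambda(k_1+k_4)-k_2-k_3=(8t+C_0)h^2+O(h^4)$, with $C_0$ independent of $t$. We can therefore choose $t$ so that both methods satisfy

$$\lambda(k_1+k_4)-k_2-k_3=-\kappa_*M^2h^2+O(h^4).\tag{9}$$

For $\omega>0$, use the same slopes, rescaled so that $\|b^*\|=\sigma$, and the intercept $\beta_0(\sigma^2)$.

*Step 3: the curve cannot reach $\|b\|^2=S_1$.* Fix $h$ small. Suppose that, for one of the methods, the conclusion fails for arbitrarily small $\omega$. We can then find a sequence $\omega\to0$, and datasets whose statistics and weights differ from their population versions by $o(1)$ on the ball $\|b\|^2\le S_1$, such that the curves reach its boundary.

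Take subsequential limits of the first points with $\|b\|^2=S_0$ and $\|b\|^2=S_1$, together with their levels, active sets and directions. We obtain points $b^0$ and $b^1$ that satisfy the population score conditions in (1) for $\omega=0$. The active set at $b^0$ is contained in that at $b^1$.

Since $m\le1/4$ and $\|x_1+x_4\|=4h+O(h^2)$, throughout the ball

$$U_1+U_4\ge2hM,\qquad U_2+U_3=\lambda(U_1+U_4).\tag{10}$$

In particular, $\gamma$ is bounded away from zero. When a group enters, its padding predictors are independent of both linear predictors, so its limiting direction is $\pm\iota$. The first coordinate of $\zeta_j$ is $U_j/I_j^{1/2}$. Hence, at both points,

$$|U_j|\le k_j\gamma I_j^{1/2},\quad\text{with equality for active groups.}\tag{11}$$

Also $\gamma\le\gamma^{(1)}=O(h)$, so the covariance of $b$ with each predictor is $O(h)$.

Suppose that the active set at $b^0$ contained neither of the pairs $\{1,4\}$ and $\{2,3\}$. Then the active predictors would have covariance matrix $\mathrm{Id}+O(h)$, giving $\|b^0\|=O(h)$. This is false for small $h$. So one of these pairs is active at both $b^0$ and $b^1$.

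At either point, put $z=\gamma m(S)^{1/2}$. All four bounds in (11) equal $z+O(h^3)$. By (10), the two scores of the active pair are both positive. The other two scores then have sum $2z+O(h^3)$, and each is at most $z+O(h^3)$. Thus $u_j=a_j-z+O(h^3)$ for all four indices, and

$$u_1^2+u_4^2-u_2^2-u_3^2=2M^2h^2+O(h^4).$$

Together with (8) and (9), this gives

$$D:=\lambda(k_1I_1^{1/2}+k_4I_4^{1/2})-k_2I_2^{1/2}-k_3I_3^{1/2}=m(S)^{1/2}M^2h^2\{\kappa(S)-\kappa_*\}+O(h^4).$$

For small $h$, therefore, $D$ has strictly opposite signs at $b^0$ and $b^1$. But (10) and (11) give $D\le0$ at both points if $\{1,4\}$ is active, and $D\ge0$ at both points if $\{2,3\}$ is active. This contradiction proves the theorem. ∎

### S4. Proof of Theorem 4

A lower triangular change of predictors within a group, with positive diagonal, leaves $\zeta_m$ unchanged. We may therefore suppose that each group has identity covariance matrix.

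For one group, let $a$ and $u$ be its vectors of covariances with $b^*$ and $b$. Exponential tilting shows that its population score is $E(Y)(a-u)$ and its information is $E(Y)(\mathrm{Id}+uu^{\mathrm T})$. Put $z=\zeta/\{E(Y)\}^{1/2}$. By passing to almost surely convergent subsequences, we treat the convergence of the sample statistics and weights as deterministic.

**LEMMA 2.** *The Jacobian of $u\mapsto z$ is nonsingular whenever all the numbers $p_k=1+\sum_{i\le k}a_iu_i$ are nonzero. This is so if $\|z\|<1$. For $r<1$, the set $\{u:\|z\|\le r\}$ is compact.*

*Proof.* Let $s_k=1+\sum_{i\le k}u_i^2$, with $s_0=p_0=1$. Successive regression in the covariance matrix $\mathrm{Id}+uu^{\mathrm T}$ gives

$$z_k=\frac{a_ks_{k-1}-u_kp_{k-1}}{(s_{k-1}s_k)^{1/2}},\qquad\frac{\partial z_k}{\partial u_k}=-\frac{p_ks_{k-1}^{1/2}}{s_k^{3/2}}.$$

The Jacobian is triangular, which proves the first claim. The rank-one inversion formula gives $\sum_{i\le k}z_i^2=1+\sum_{i\le k}a_i^2-p_k^2/s_k$, which proves the second. Finally, $\|z\|\ge\|a-u\|/(1+\|u\|^2)^{1/2}$, and this bound tends to one as $\|u\|\to\infty$. ∎

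*Proof of (i).* For an active set $A$, the population Jacobian is a block diagonal matrix, with blocks as in Lemma 2, multiplied by $\Sigma_{AA}$. Near $b=0$ all $p_k$ are positive. Hence there is a fixed $\varrho>0$ such that, for large $N$, the curve can be traced uniquely within a small ball down to the level $(1-\varrho)\gamma^{(1)}$.

At $b=0$, each group has $\|z\|=\|a\|\le\sigma$. From the level just reached onwards, (1) therefore bounds the sample version of every $\|z\|$ by

$$(1-\varrho)\sigma(d'/d)^{1/2}+o(1)\le1-\varrho+o(1).$$

Consider the set on which every population $\|z\|$ is at most $1-\varrho/2$. It is compact by Lemma 2 and the nonsingularity of $\Sigma$. The curve is now inside this set and cannot reach its boundary. On the set, all sample Jacobians have bounded inverses for large $N$. The curve thus continues uniquely to $\gamma=0$. ∎

*Preliminaries for (ii) and (iii).* From now on, $a_j=\langle x_j,b^*\rangle>0$ and $u_j=\langle x_j,b\rangle$ refer to leading predictors. When the padding slopes of group $j$ vanish, its statistic is $z_j\iota$, where

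$$z_j=(a_j-u_j)/(1+u_j^2)^{1/2}.$$

On $u_j<-1/a_j$, this increases from $1$ to $(1+a_j^2)^{1/2}$. On $u_j>-1/a_j$ it decreases, and for $0\le z<(1+a^2)^{1/2}$ its inverse on this second branch is

$$u(a,z)=\frac a{1+z}-zq(a,z),\qquad q(a,z)=\frac1{a+(1+a^2-z^2)^{1/2}}.\tag{12}$$

Rescale $\gamma$ so that active groups satisfy $\|z\|=k_j\gamma$ in the limit. Let $b_A(\gamma)$ be the point in the span of $\{x_j:j\in A\}$ at which $u_j=u(a_j,k_j\gamma)$ for all $j\in A$.

**LEMMA 3.** *Let $\Gamma\subset[0,\infty)$ be a compact interval on which $k_j\gamma<(1+a_j^2)^{1/2}$ for $j\in A$. There is $\varrho>0$ with the following property. Consider continuous solutions of the sample equations for $A$, with directions $\iota+o(1)$, defined on subintervals of $\Gamma$. If each is within $\varrho$ of $b_A(\gamma)$ at one level, then they equal $b_A(\gamma)+o(1)$ uniformly on their intervals.*

*Proof.* By Lemma 2, the Jacobian is nonsingular along $b_A$. So, for some $\varrho$ and all $\gamma\in\Gamma$, there is no other population solution within distance $2\varrho$ of $b_A(\gamma)$. Given $\varrho'>0$, compactness and uniform convergence show that for large $N$ there is no sample solution at a distance between $\varrho'$ and $2\varrho$. The claim follows by continuity. ∎

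Call an entry *regular* if $-1/a_j<u_j<a_j$ at the limiting point of entry. The entering direction is then $\iota+o(1)$, and $b_{A\cup\{j\}}=b_A$ at the limiting level. By Lemma 3 and induction, the curve equals $b_A(\gamma)+o(1)$ for its current active set for as long as all entries are regular.

Define the slack $s_j=u_j-u(a_j,k_j\gamma)$. When $-1/a_j<u_j<a_j$, the conditions (1) require $s_j\ge0$ in the limit, with equality from entry onwards.

**LEMMA 4.** *Let $B=\{1,\dots,K-1\}$ and $k_K\gamma_1>(1+a_K^2)^{1/2}$. Suppose that, on any curve reaching the level $\gamma_1$, exactly the groups in $B$ have entered by then, all regularly. Suppose also that*

$$u_K<-1/a_K\quad\text{at }b_B(\gamma)\qquad(1/k_K\le\gamma\le\gamma_1).\tag{13}$$

*Then, for large $N$, every solution curve avoids a fixed neighbourhood of $b^*$.*

*Proof.* All population statistics vanish at $b^*$. So a curve can come sufficiently close to $b^*$ only at a level near zero, and must first pass the level $1/k_K$.

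Below $\gamma_1$, it follows $b_B$ until group $K$ enters. By (13), $z_K$ stays in a compact subinterval of $(1,(1+a_K^2)^{1/2})$ along this part of $b_B$. Hence group $K$ enters before the level $1/k_K$, with direction $\iota+o(1)$ and with $u_K<-1/a_K$. Its level of entry is at most some fixed $\gamma_2<\gamma_1$ satisfying $k_K\gamma_2<(1+a_K^2)^{1/2}$.

After this entry, the active set $A$ contains all groups, and $b_A(0)=b^*$. If the last segment came sufficiently close to $b^*$, Lemma 3 on $[0,\gamma_2]$ would place the whole segment within $o(1)$ of $b_A$. Its first point would then have $u_K>-1/a_K$, a contradiction. ∎

*Proof of (ii).* Here $k_1=\dots=k_4=1$ and $k_5=(d'/d)^{1/2}>1/\sigma$. Choose

$$1/k_5<\gamma_1<\gamma_*<\gamma_0<a<\sigma,\qquad\rho=a^2/\sigma^2>1/2,$$

and $a_5\in(0,\sigma)$ with $(1+a_5^2)^{1/2}<k_5\gamma_1$. For small $\Delta>0$, let $(a_1,a_2,a_3,a_4)=(a+\Delta,a,a,a-\Delta)$ and $q_j=q(a_j,\gamma)$. Define $\lambda_1$ and $\lambda_4$ by

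$$\lambda_1a_1+\lambda_4a_4=a,\qquad D(\gamma_*)=0,\qquad\text{where } D(\gamma)=\lambda_1q_1+\lambda_4q_4-q_2.$$

The ratio $a/q(a,\gamma_*)$ has a positive derivative in $a$. It follows that $\lambda_1$ and $\lambda_4$ are uniquely determined, are positive, and tend to $1/2$ as $\Delta\to0$.

We first determine the sign of $D$. With $P_j=q_j^{-2}$ and $y=1-\gamma^2$, formula (12) gives

$$a_j/q_j=(P_j-y)/2,\qquad dq_j/d\gamma=2\gamma q_j/(P_j+y),\qquad P_j+y>0.$$

At a positive zero of $D$, the numbers $\pi_j=\lambda_jq_j/q_2$, for $j=1,4$, sum to one, and $\pi_1P_1+\pi_4P_4=P_2$. By strict convexity,

$$D'(\gamma)=2\gamma q_2\Big(\frac{\pi_1}{P_1+y}+\frac{\pi_4}{P_4+y}-\frac1{P_2+y}\Big)>0$$

at every such zero. Hence $D<0$ on $(0,\gamma_*)$ and $D>0$ on $(\gamma_*,a_1]$.

Let $b^*=\sigma e_0$ and define

$$x_1=(a_1/\sigma)e_0+r_1e_1,\qquad x_4=(a_4/\sigma)e_0-r_4e_1,$$

$$x_2,\,x_3=\lambda_1x_1+\lambda_4x_4\pm r_2e_2-\omega e_3,\qquad x_5=(a_5/\sigma)e_0+r_5(e_4-e_3),$$

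where the positive constants $r_j$ give unit lengths. For $\omega>0$, these vectors are linearly independent and their span contains $b^*$. We take $\Delta$ small and then $\omega$ small. With $t=\langle b,e_3\rangle$, formula (12) yields

$$(s_2+s_3)/2=\lambda_1s_1+\lambda_4s_4-\gamma D(\gamma)-\omega t.\tag{14}$$

In the limit $\Delta=\omega=0$, any three of $x_1,\dots,x_4$ are linearly independent. Consider $b_A(\gamma)$ in this limit, for $\gamma_1\le\gamma\le a$ and a proper subset $A$ of $\{1,2,3,4\}$ containing $1$. Each inactive $u_j$ with $j\le4$ equals $u(a,\gamma)\in[0,a)$ multiplied by

- $\rho$ or $2\rho-1$, if $A=\{1\}$;
- $(3\rho-1)/(1+\rho)$, if $A=\{1,2\}$ or $\{1,3\}$;
- $1$, in the other cases.

All these factors lie in $(0,1]$, and those in the first two lines are less than one. By continuity, for small $\Delta$ and $\omega$, all entries of groups 1–4 down to $\gamma_1$ are regular. Moreover, $t$ is bounded at these points $b_A(\gamma)$, and each of the sets $\{1\}$, $\{1,2\}$ and $\{1,3\}$ produces a negative slack at $\gamma_0$.

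Group 1 enters first. Group 5 cannot enter at a level $\gamma\ge\gamma_1$, since $|z_5|\le(1+a_5^2)^{1/2}$. Group 4 cannot enter at a level $\gamma\ge\gamma_0$, since $s_1=s_4=0$ and (14) would give $s_2+s_3<0$. So the active set at $\gamma_0$ is $\{1,2,3\}$. With this active set, (14) gives $s_4<0$ at $\gamma_1$, so group 4 has entered by that level.

At $b_{\{1,2,3,4\}}(\gamma)$, identity (14) gives $t=-\gamma D(\gamma)/\omega$. As $\omega\to0$, this tends to $+\infty$ uniformly on $[1/k_5,\gamma_1]$. Meanwhile $\langle b,e_4\rangle=0$, and $\langle b,e_0\rangle$ is determined by $u_1$ and $u_4$ and so remains bounded. Therefore $u_5\to-\infty$ uniformly. Thus (13) holds for small $\omega$, and Lemma 4 applies. ∎

*Proof of (iii).* Let

$$x_1=e_0,\qquad x_2,\,x_3=e_0/2\pm re_1+\omega e_2,\qquad x_4=(e_3-e_2)/\sqrt2,$$

where $r$ gives unit lengths. Take positive true slopes with $\beta_2^*=\beta_3^*$. For the adaptive method we may put $k_j=\{\beta_j^{*2}(1+a_j^2)\}^{-1}$.

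First take $\omega=0$. Then $a_1=\beta_1^*+\beta_2^*$, $a_2=a_3=a_1/2$ and $a_4=\beta_4^*$. As $\gamma$ decreases along $b_{\{1\}}$, the coordinate $u_1$ increases from $0$ to $a_1$, and

$$\frac{z_2}{k_2\gamma}=\frac{z_3}{k_3\gamma}=\frac{k_1}{k_2}\Big(\frac{1+u_1^2}{4+u_1^2}\Big)^{1/2}\tag{15}$$

increases strictly. Subject to $\beta_1^*+\beta_2^*=\sigma$, the ratio $k_1/k_2$ takes every positive value. Choose it so that (15) equals one at $u_1=\sigma/2$, and let $\gamma_*$ be the corresponding level.

At $\gamma_*$, the points $b_{\{1\}}$, $b_{\{1,2\}}$ and $b_{\{1,3\}}$ coincide, with $u_2=u_3=\sigma/4$. Choose $\gamma_1<\gamma_*<\gamma_0$ so close together that $u_2$ and $u_3$ lie in $(0,a_2)$ at all three points for $\gamma\in[\gamma_1,\gamma_0]$. The ratio (15) is less than one for $\gamma\ge\gamma_0$ and greater than one for $0<\gamma\le\gamma_1$. The latter means that

$$F(\gamma):=u(a_2,k_2\gamma)-u(a_1,k_1\gamma)/2>0\qquad(0<\gamma\le\gamma_1).$$

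Now take $\beta_4^*$ small and rescale the slopes so that $\|b^*\|=\sigma$. The preceding inequalities persist, the last because (15) remains monotone. In addition, $k_4\gamma_1>(1+a_4^2)^{1/2}$. Finally take $\omega>0$ small and rescale again. The inequalities persist once more, with $F$ bounded below on $[1/k_4,\gamma_1]$ by a positive constant independent of $\omega$.

Only group 1 is active down to $\gamma_0$. Between $\gamma_0$ and $\gamma_1$, entries of groups 2 and 3 are regular, and group 4 cannot enter. With group 1 active and $t=\langle b,e_2\rangle$,

$$(s_2+s_3)/2=\omega t-F(\gamma).$$

For the active sets $\{1\}$, $\{1,2\}$ and $\{1,3\}$, the coordinate $t$ is bounded as $\omega\to0$, so some slack would be negative at $\gamma_1$. Hence groups 1–3 have all entered by that level.

At $b_{\{1,2,3\}}(\gamma)$ we have $t=F(\gamma)/\omega$ and $u_4=-t/\sqrt2$. Thus (13) holds for small $\omega$, and Lemma 4 completes the proof. ∎

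## REFERENCES

ALLGOWER, E. L. & GEORG, K. (2003). *Introduction to Numerical Continuation Methods*. Philadelphia: SIAM.

AUGUGLIARO, L., MINEO, A. M. & WIT, E. C. (2013). Differential geometric least angle regression: a differential geometric approach to sparse generalized linear models. *J. R. Statist. Soc. B* **75**, 471–98.

AUGUGLIARO, L., MINEO, A. M. & WIT, E. C. (2016). A differential-geometric approach to generalized linear models with grouped predictors. *Biometrika* **103**, 563–77.

EFRON, B., HASTIE, T., JOHNSTONE, I. & TIBSHIRANI, R. (2004). Least angle regression (with discussion). *Ann. Statist.* **32**, 407–99.

GREGORY, K. B. & NORDMAN, D. J. (2026). New explanations and inference for least angle regression. arXiv:2602.02491.

HAUCK, W. W. & DONNER, A. (1977). Wald's test as applied to hypotheses in logit analysis. *J. Am. Statist. Assoc.* **72**, 851–3.

PAZIRA, H., AUGUGLIARO, L. & WIT, E. C. (2018). Extended differential geometric LARS for high-dimensional GLMs with general dispersion parameter. *Statist. Comp.* **28**, 753–74.

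WU, Y. (2011). An ordinary differential equation based solution path algorithm. *J. Nonparam. Statist.* **23**, 185–99.

XIAO, W., WU, Y. & ZHOU, H. (2015). ConvexLAR: an extension of least angle regression. *J. Comp. Graph. Statist.* **24**, 603–26.

YUAN, M. & LIN, Y. (2006). Model selection and estimation in regression with grouped variables. *J. R. Statist. Soc. B* **68**, 49–67.

YUAN, M. & LIN, Y. (2007). On the non-negative garrotte estimator. *J. R. Statist. Soc. B* **69**, 143–61.

ZOU, H. (2006). The adaptive lasso and its oracle properties. *J. Am. Statist. Assoc.* **101**, 1418–29.
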